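\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\fR}{\mathfrak R}
\newcommand{\drop}{\mathrm{drop}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{Rank}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\hat}{\widehat}

\title{Dropout: Arbitrary Sampling and the Limits of Rank Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dropout for matrix completion when entries are sampled from an arbitrary distribution. For product distributions, dropout is known to induce the weighted trace-norm, which is small on low-rank matrices. We show that capacity control extends to all distributions, but the preference for low rank does not. For every $\epsilon>0$, we construct a $d\times d$ matrix of constant rank and a set of at least $d^{2-\epsilon}$ entries on which its correlation with every rank-one matrix is essentially as small as that of any matrix can be. At a fixed rate, dropout needs width $d^{1-\epsilon}$ to fit this matrix, even with infinite data. A polynomial loss first appears at rank three. The construction also gives nonnegative matrices of constant rank and nonnegative rank $d^{1-\epsilon}$, and polytopes of fixed dimension whose extension complexity is almost linear in the number of vertices. The main tool is a sampling lemma whose error depends on the number of observed entries in a rectangle rather than on its area.
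\end{abstract}

\section{Introduction}

Dropout trains a model while deleting its hidden units at random \citep{hinton}. Averaging over the deletions turns this noise into an explicit penalty. For models that are products of two factors, the penalty has a well-established interpretation: once it is minimized over all factorizations of a given matrix, it becomes a nuclear norm \citep{cavazza,mianjy18}. Dropout is therefore regarded as a way to control rank without constraining width.

\citet{arora} turned this interpretation into a learning guarantee. They showed that in matrix completion dropout induces the \emph{weighted} trace-norm, so that it adapts to non-uniform sampling by itself. Their analysis assumes that the row and the column of an observation are independent. In collaborative filtering, this means that the items a user rates do not depend on the user. Neither of the two objects being compared needs this assumption. Matrices of rank $r$ can be learned from $\tilde O(rd)$ entries under every distribution \citep{saj}, and the dropout penalty depends on the full joint distribution of rows and columns. This raises the question of whether dropout controls rank under every sampling distribution.

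We show that it does not, and that the failure is almost as large as possible. Our contributions are the following.

\begin{enumerate}
\item In Section~\ref{sec:form}, we identify the norm induced by dropout under an arbitrary distribution and give a distribution-free generalization bound. The norm is small for matrices of low nonnegative rank and, up to a logarithm, for matrices of rank two.
\item In Section~\ref{sec:main}, we prove our main result. There are matrices of constant rank whose dropout norm is within a factor $d^{o(1)}$ of the largest possible under the given distribution. Fitting them requires width $d^{1/3-o(1)}$ at rank three and $d^{1-\epsilon}$ at rank $2^{O(1/\epsilon)}$. Width $O(d)$ suffices for every matrix.
\item In Section~\ref{sec:param}, we show that neither a ReLU hidden layer nor dropping blocks of a fixed size removes the obstruction. We also derive almost linear lower bounds on nonnegative rank and extension complexity in constant dimension.
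\end{enumerate}
All results are unconditional. The proofs are in the Appendix.

\subsection{Related Work}

The explicit regularizer of dropout was derived for generalized linear models by \citet{wager}, for matrix factorization by \citet{cavazza}, and for linear networks by \citet{mianjy18} and \citet{mianjy19}. \citet{pal} treat dropout in blocks, and \citet{agrawal} use the explicit form to train transformers. The identifications with spectral norms in this literature rely on the penalty of a unit splitting into a factor for its incoming weights and a factor for its outgoing weights. In matrix completion, this splitting is what product sampling provides.

\paragraph{Non-uniform Sampling.}
The weighted trace-norm is due to \citet{ss}. \citet{foygel} show that it has to be smoothed under non-product distributions. The max-norm gives guarantees under general sampling for matrices whose entries are all bounded \citep{shraibman,cai}. These results measure a matrix by quantities that involve entries that are never observed. The dropout penalty, like the risk, involves only entries that can be observed. In sparse regression, correlated designs are known to defeat coordinate-separable penalties \citep{zwj}, and there is evidence that they create a gap for all efficient algorithms \citep{bdt}. In our setting each measurement is a single entry, so the design has a diagonal second moment.

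\paragraph{Discrepancy.}
The closest constructions come from geometric discrepancy \citep{alexander} and from separations between sign-rank and discrepancy \citep{sherstov,hhl}. In particular, \citet{hhl} give matrices of sign-rank three with polynomially small discrepancy. We use the same geometric idea of points lying close to hyperplanes. Discrepancy controls correlation with rank-one matrices of bounded \emph{entries}, whereas dropout normalizes a rank-one matrix by its mass under the sampling distribution. A direct use of discrepancy loses a square root, and gives width bounds no larger than $\sqrt d$. The sampling theorems for the cut norm \citep{afkk,rv} have additive errors that stop at the same point. We pass it using the conditioning argument known as pinning or correlation rounding \citep{montanari,rt}, combined with an induction over scales.

\paragraph{Nonnegative Rank.}
\citet{yannakakis} related nonnegative rank to extension complexity. In fixed dimension, counting arguments give polytopes with $d$ vertices and extension complexity $\Omega(\sqrt d)$ \citep{frt,padrol}. \citet{ksz} show that $\sqrt d$ is the right order for random polytopes in a ball or on a sphere, and obtain $d^{1-o(1)}$ in a growing dimension $d^{o(1)}$. We are not aware of an earlier bound with exponent above $1/2$ in fixed dimension. Bounding nonnegative rank by a ratio of norms follows \citet{fp}. Our treatment of rank two uses the folding of \citet{btn}.

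\subsection{Notation and Preliminaries}

Matrices are $d\times d$ with $d\ge2$ unless stated otherwise, and the zero matrix counts as rank-one. For a distribution $\mu$ on $[d]\times[d]$, let $\langle X,Y\rangle_\mu=\sum_{i,j}\mu_{ij}X_{ij}Y_{ij}$ and $\|X\|_\mu^2=\langle X,X\rangle_\mu$. We write $\|X\|_\infty$ for the largest absolute entry. The nonnegative rank $\rank_+(M)$ is the least number of nonnegative rank-one matrices that sum to $M$. The map $g_\tau$ clips entries to $[-\tau,\tau]$, and $g=g_1$. Logarithms are natural.

An example is a triple $(i,j,y)$ with $(i,j)\sim\mu$ and $y\in[-1,1]$. The risk of a matrix $F$ is $L(F)=\E(y-F_{ij})^2$. Given $n$ independent examples, $\hat L$ is the empirical risk and $\hat\mu$ is the empirical distribution of the entries.

Let $U,V\in\R^{d\times d_1}$ have columns $u_l,v_l$. Dropout with rate $p\in(0,1)$ deletes each term $u_lv_l^\top$ independently with probability $p$, and divides the others by $1-p$. With $\lambda=p/(1-p)$, the expected training loss is \citep{arora}
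\begin{equation}\label{eq:obj}
\hat L_\drop(U,V)=\hat L(UV^\top)+\lambda\hat R(U,V),\qquad \hat R(U,V)=\sum_{l=1}^{d_1}\|u_lv_l^\top\|_{\hat\mu}^2 .
\end{equation}
We write $L_\drop$ and $R$ for the population versions. The constants $c,C$ are absolute in Section~\ref{sec:form}. Afterwards, they and the $o(1)$ terms may depend on the fixed parameters $k,s,b,\epsilon$, and all limits are as $d\to\infty$.

\section{Matrix Completion under Arbitrary Sampling}\label{sec:form}

The induced regularizer is $\Theta(M)=\inf\{R(U,V):UV^\top=M\}$. It is governed by the following seminorm, which we call the \emph{dropout norm}:
\[
\|M\|_{\mu,*}=\inf\Big\{\sum_l\|X_l\|_\mu:\ M=\sum_lX_l,\ \text{each $X_l$ rank-one}\Big\}.
\]
It depends only on the entries of $M$ in the support of $\mu$, since any other entry can be changed at no cost.

\begin{proposition}[Explicit form]\label{prop:form}
For every $\mu$ and $M$, we have $d_1\Theta(M)\ge\|M\|_{\mu,*}^2$, with equality in the limit $d_1\to\infty$. At every width,
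\[
\inf_F\Big\{L(F)+\frac{\lambda}{d_1}\|F\|_{\mu,*}^2\Big\}\le\inf_{U,V}L_\drop(U,V)\le\inf_F\Big\{L(F)+\frac{1+\lambda}{d_1}\|F\|_{\mu,*}^2\Big\}.
\]
\end{proposition}

The regularizer continues to control capacity without any condition on $\mu$.

\begin{theorem}\label{thm:gen}
Let $n\ge d$, $\alpha>0$ and $\delta\in(0,1)$. For every distribution of examples, with probability at least $1-\delta$, all factorizations of all widths with $R(U,V)+\hat R(U,V)\le\alpha/d_1$ satisfy
\[
L(g(UV^\top))\le\hat L(UV^\top)+C\sqrt{\frac{\alpha d\log^3n+\log(1/\delta)}{n}} .
\]
\end{theorem}

Compared with Theorem~1 of \citet{arora}, this needs neither product sampling nor a lower bound on the sampling probabilities. It has more logarithms, and it uses both the empirical and the population regularizer.

The bound is useful only if the target has small dropout norm. Under product sampling, $\|M\|_{\mu,*}$ is the weighted trace-norm \citep{arora}, and hence
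\begin{equation}\label{eq:rank}
\|M\|_{\mu,*}^2\le\rank(M)\,\|M\|_\mu^2 .
\end{equation}
This inequality is the sense in which dropout controls rank. Some of it survives under every distribution.

\begin{proposition}\label{prop:upper}
Let $\mu$ be any distribution and let $\|M\|_\mu>0$.
\begin{enumerate}
\item[(a)] If $M$ is nonnegative, then $\|M\|_{\mu,*}^2\le\rank_+(M)\|M\|_\mu^2$.
\item[(b)] If $\rank(M)\le2$, then $\|M\|_{\mu,*}\le C\|M\|_\mu\log(2\|M\|_\infty/\|M\|_\mu)$.
\item[(c)] If $\mu$ is uniform on a set with at most $D$ entries in each column, then $\|M\|_{\mu,*}^2\le2D\|M\|_\mu^2$.
\end{enumerate}
\end{proposition}

Part (c) assumes nothing about $M$. It bounds the cost of memorizing arbitrary labels.

\section{Failure of Rank Control}\label{sec:main}

Our main result is that a matrix of constant rank can cost as much as memorization.

\begin{theorem}\label{thm:main}
Fix integers $k,s\ge1$, and set
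\[
\kappa=\min\{s,k/2\},\qquad\theta=\frac{\kappa}{\kappa+1},\qquad r=\binom{k+s+1}{s}.
\]
For all large $d$, there are a matrix $M$ of rank at most $r$ and a set $\Omega$ of at least $cd^{1+\theta}$ entries, with at most $6d^\theta$ in each column, such that the following holds for the uniform distribution $\mu$ on $\Omega$. We have $|M_{ij}|\le1$ on $\Omega$, $\|M\|_\mu\ge c$, and
\begin{equation}\label{eq:orth}
|\langle M,X\rangle_\mu|\le d^{-\theta/2+o(1)}\|X\|_\mu\qquad\text{for every rank-one matrix }X .
\end{equation}
Consequently $\|M\|_{\mu,*}^2=d^{\theta+o(1)}$.
\end{theorem}

The choice $k=s=1$ gives rank three and $\theta=1/3$. The choice $k=2s$ gives rank at most $8^s$ and $\theta=1-1/(s+1)$. Thus the factor $\rank(M)$ in \eqref{eq:rank} can become $d^{1-\epsilon}$ at constant rank. It never needs to exceed $d$, as one sees by writing $M$ as the sum of its rows.

For both choices, the entries outside $\Omega$ are $O(d)$. They cannot all be bounded, because $\|M\|_{\mu,*}\le\rank(M)\|M\|_\infty$ (see Lemma~\ref{lem:factors}). At rank two, entries of polynomial size cost only a logarithm by Proposition~\ref{prop:upper}(b). So among matrices with polynomially bounded entries, three is the first rank at which a polynomial loss occurs.

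\paragraph{The Construction.}
Give each row a random point $(x_0,x)$ and each column a random point $(z_0,z)$ from a fine grid in $[0,1]\times[0,1]^k$. For each entry, let
\begin{equation}\label{eq:construction}
t=x_0-z_0+\frac{\langle x,z\rangle}{2k},\qquad M_{ij}=P_s(t_{ij}/\beta),\qquad\Omega=\{(i,j):|t_{ij}|\le\beta\},
\end{equation}
where $\beta=d^{\theta-1}$ and $P_s$ is the Legendre polynomial of degree $s$. If the two points are drawn independently from any bounded densities, then $t$ has a regular density, against which $P_s(t/\beta)$ nearly integrates to zero on $[-\beta,\beta]$.

The difficulty is to carry this cancellation over to only $d$ rows and columns, on which $X$ is chosen adversarially. The set $\Omega$ has large rectangles that are almost empty, and $\|X\|_\mu$ charges very little for them. Lemma~\ref{lem:sampling} handles these rectangles. It shows that if $A\times B$ contains $N$ entries of $\Omega$, then their sum is at most $d^{o(1)}\sqrt{N\max\{|A|,|B|\}}$ in absolute value, as it would be for independent random signs.

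\subsection{Lower Bounds for Learning}

Let the labels be $y=M_{ij}$, with $M$ and $\mu$ as constructed in Theorem~\ref{thm:main}. Call $(U,V)$ \emph{admissible} for an objective if its value is no larger than that of $(0,0)$. Every stationary point is admissible, since the objectives are convex in $U$ for fixed $V$.

\begin{corollary}\label{cor:width}
Let $d\log d\le n\le d^{1+\theta}$. With probability $1-o(1)$, the following hold for all rates and widths.
\begin{enumerate}
\item[(a)] If $(U,V)$ is admissible for $L_\drop$, then $\|UV^\top\|_\mu^2\le(d_1/\lambda)\,d^{-\theta+o(1)}$.
\item[(b)] If $(U,V)$ is admissible for $\hat L_\drop$, then $\|UV^\top\|_{\hat\mu}^2\le(d_1/\lambda)\,d^{1+o(1)}/n$.
\item[(c)] If the labels are instead read from any matrix with entries in $[-1,1]$, then $\inf\hat L_\drop\le C(1+\lambda)n/(d\,d_1)$.
\end{enumerate}
\end{corollary}

Fix the rate. By (a), dropout predicts essentially zero below width $d^{\theta-o(1)}$, even with infinite data, although width $r$ represents $M$ exactly. By (b) and (c), it starts to fit a training set at width $n/d$, up to a factor $d^{o(1)}$. That is also the width at which it fits arbitrary labels.

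One could instead take a wide factorization and tune the rate. For the penalty that appears in Theorem~\ref{thm:gen}, no rate works.

\begin{corollary}\label{cor:sample}
On the event of Corollary~\ref{cor:width}, let $d_1\ge d$ and $\hat L(UV^\top)\le1$. Suppose that $R(U,V)+\hat R(U,V)$ is at most twice its infimum over factorizations of width $d_1$ with the same fitted values. Then
\[
L(UV^\top)\ge L(0)-d^{o(1)}\sqrt{n/d^{1+\theta}} .
\]
The same holds with $R$ in place of $R+\hat R$.
\end{corollary}

This covers every minimizer of $\hat L+\lambda(R+\hat R)$ or of $\hat L+\lambda R$, for every $\lambda>0$. At constant rank, these estimators can need $d^{2-\epsilon}$ noiseless examples to improve on the zero matrix by a constant. A rank constraint needs $\tilde O(d)$ examples.

\section{Role of Parametrization}\label{sec:param}

We now ask whether a different choice of units changes the conclusion.

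\paragraph{A ReLU Hidden Layer.}
Encode an entry by the indicator vectors of its row and column, and apply a two-layer ReLU network with dropout on the hidden layer. A hidden unit then contributes a matrix $X_{ij}=w\max\{a_i+b_j,0\}$, and the regularizer is again the sum of the squared norms of the contributions \citep{arora}. Our proof of \eqref{eq:orth} covers these matrices. Parts (a) and (b) of Corollary~\ref{cor:width} therefore hold for such networks as well.

\paragraph{Dropping Blocks.}
If columns are dropped in groups of $b$, the regularizer becomes $\sum_l\|X_l\|_\mu^2$, where each $X_l$ has rank at most $b$. No fixed $b$ serves all constant ranks.

\begin{theorem}\label{thm:block}
For every $b\ge1$ and $\epsilon\in(0,1/2)$ there is a constant $r$ such that, for all large $d$, there are a matrix $M$ of rank at most $r$ and a distribution $\mu$ with the following properties. We have $|M_{ij}|\le1$ on the support of $\mu$, $\|M\|_\mu\ge c$, and
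\[
|\langle M,X\rangle_\mu|\le d^{-1/2+\epsilon}\|X\|_\mu+d^{-\log d}\|X\|_\infty\qquad\text{whenever }\rank(X)\le b .
\]
\end{theorem}

At a fixed rate, and with weights of polynomial size, the proof of Corollary~\ref{cor:width}(a) then shows that $d^{1-3\epsilon}$ blocks still predict essentially zero.

\paragraph{Nonnegative Factors.}
Proposition~\ref{prop:upper}(a) says that dropout charges little for a factorization without cancellation. Theorem~\ref{thm:main} therefore rules out short factorizations of that kind. Recall that the extension complexity of a polytope is the least number of facets of a polytope that projects onto it.

\begin{corollary}\label{cor:xc}
For every $\epsilon\in(0,1)$ there is $r=2^{O(1/\epsilon)}$ such that, for all large $d$:
\begin{enumerate}
\item[(a)] some nonnegative $d\times d$ matrix has rank at most $r$ and nonnegative rank at least $d^{1-\epsilon}$;
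\item[(b)] some polytope of dimension less than $r$, with at most $d$ vertices, has extension complexity at least $d^{1-\epsilon}$.
\end{enumerate}
With $r=15$, both statements hold with the bound $d^{3/5-o(1)}$.
\end{corollary}

\section{Conclusion}

The dropout regularizer controls capacity under every sampling distribution, but its agreement with rank depends on the distribution. Under dependent sampling, the terms of a low-rank factorization may have to cancel on the observed entries, and dropout can then charge as much for the matrix as for noise. We have not determined the largest possible exponent $\theta$ at any rank $r\ge3$, or whether the rank can be made polynomial in $1/\epsilon$. Corollary~\ref{cor:sample} concerns the unclipped predictor and penalties that include the population regularizer. Its extension to clipped predictors, or to $\hat R$ alone, is open.

\clearpage
\appendix
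\begin{center}{\bf\Large Supplementary Materials}\end{center}

\section{Auxiliary Results}

Besides the Hoeffding and Chernoff bounds, we use three standard results.

\begin{theorem}[Rademacher bounds; see \citealp{mohri}]\label{thm:rad}
For independent, identically distributed $e_1,\dots,e_n$ and independent random signs $\varepsilon_t$, let $\fR_n(\cG)=\E\sup_{G\in\cG}\frac1n\sum_t\varepsilon_tG(e_t)$. Then $\E\sup_G(\hat\E G-\E G)\le2\fR_n(\cG)$. Taking the convex hull does not change $\fR_n$, and composing with $\ell$-Lipschitz functions multiplies it by at most $\ell$. If the functions take values in $[0,B]$, then with probability at least $1-\delta$, all $G\in\cG$ satisfy
\[
\E G\le\hat\E G+2\fR_n(\cG)+B\sqrt{\log(1/\delta)/(2n)} .
\]
\end{theorem}

\begin{theorem}[Bernstein's inequality]\label{thm:bernstein}
A sum of independent variables in $[-1,1]$ with total variance at most $v$ is within $\sqrt{2vu}+u$ of its mean with probability at least $1-2e^{-u}$.
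\end{theorem}

\begin{theorem}[\citealp{haussler}]\label{thm:haussler}
A family of sets of VC dimension at most $V$ has, under any probability measure, a subfamily of size at most $e(V+1)(2e/\gamma)^V$ such that every set differs from a member of the subfamily on measure at most $\gamma$.
\end{theorem}

\begin{lemma}\label{lem:hellinger}
If $P,Q$ are distributions on a finite set, $\mathrm{KL}(P\|Q)\le\iota$ and $|\phi|\le1$, then $|\E_P\phi-\E_Q\phi|\le2\sqrt{\iota\,\E_P\phi^2}+\iota$.
\end{lemma}
\begin{proof}
Let $\rho=\sqrt P-\sqrt Q$. The inequality $\log x\ge2(1-x^{-1/2})$ gives $\sum\rho^2\le\iota$. Write $P-Q=2\rho\sqrt P-\rho^2$ and apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:factors}
If $\rank(X)\le b$ and $\|X\|_\infty\le1$, then $X_{ij}=\langle u_i,v_j\rangle$ for some $u_i,v_j\in[-1,1]^b$.
\end{lemma}
\begin{proof}
Among the bases of the row space formed by rows of $X$, choose one of largest volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Let $u_i$ be these coefficients and let $v_j$ list the $j$-th entries of the basis rows.
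\end{proof}

Given a list of labeled entries $(i_t,j_t,y_t)_{t\le m}$ and a set $E\subseteq[d]\times[d]$, let $N(E)$ be the number of items in $E$ and let $\Psi(E)$ be the sum of their labels. The list is \emph{$\Delta$-balanced} if
\[
|\Psi(A\times B)|\le\Delta\sqrt{\max\{|A|,|B|\}\,N(A\times B)}\qquad\text{for all }A,B\subseteq[d].
\]
A nonnegative matrix is a \emph{staircase} if its rows can be ordered so that every column is nonincreasing. A matrix is \emph{simple} if it is a signed sum of at most four staircases with disjoint supports. Splitting $u$ and $v$ by sign shows that $uv^\top$ and $g_\tau(uv^\top)$ are simple. So is the matrix with entries $w\max\{a_i+b_j,0\}$.

\begin{lemma}\label{lem:levels}
Write $X_t=X_{i_tj_t}$.
\begin{enumerate}
\item[(a)] If $X\ge0$ and $|\Psi(E_\tau)|\le\Delta'\sqrt{N(E_\tau)}$ for all level sets $E_\tau=\{X>\tau\}$ with $\tau\ge0$, then $|\sum_ty_tX_t|\le\Delta'\sqrt{1+\log m}\,(\sum_tX_t^2)^{1/2}$.
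\item[(b)] If the list is $\Delta$-balanced and $X$ is simple, then $|\sum_ty_tX_t|\le C\Delta\sqrt{d\log d\,\log(2m)}\,(\sum_tX_t^2)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\sum_ty_tX_t=\int_0^\infty\Psi(E_\tau)\,d\tau$. Order the list so that $X_1\ge\dots\ge X_m$. Then
\[
\int_0^\infty\sqrt{N(E_\tau)}\,d\tau=\sum_tX_t(\sqrt t-\sqrt{t-1})\le\sum_tX_t/\sqrt t ,
\]
and Cauchy--Schwarz gives the claim.

(b) At the cost of a factor of two, assume that $X$ is a staircase. Each column of $E_\tau$ is an initial segment of rows. Split it into dyadic intervals, at most one of each length. For a dyadic interval $A$, let $B_A$ be the set of columns that use it. The rectangles $A\times B_A$ partition $E_\tau$, and $\sum_A(|A|+|B_A|)\le2d(1+\log_2d)$. By Cauchy--Schwarz, part (a) applies with $\Delta'=\Delta\sqrt{2d(1+\log_2d)}$.
\end{proof}

\section{Matrix Completion under Arbitrary Sampling}

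\begin{proof}[Proof of Proposition~\ref{prop:form}]
Cauchy--Schwarz gives $d_1R(U,V)\ge\|UV^\top\|_{\mu,*}^2$, which implies both lower bounds.

For the upper bounds, take a rank-one decomposition $F=\sum_{l\le m}X_l$. Let $c_l=\|X_l\|_\mu$ and $\bar c=\sum_lc_l$. The case $\bar c=0$ is immediate. For $d_1>m$, split $X_l$ into $\lfloor(d_1-m)c_l/\bar c\rfloor+1$ equal parts. This represents $F$ exactly, with at most $d_1$ terms and $R\le\bar c^2/(d_1-m)$, which proves the limit.

At any width, use Maurey's sampling argument. Draw $d_1$ independent terms, each equal to $\bar cX_l/(d_1c_l)$ with probability $c_l/\bar c$. Their regularizer is $\bar c^2/d_1$. On the support of $\mu$ their sum has mean $F$, so its expected risk is at most $L(F)+\bar c^2/d_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\cG=\{g_\tau(Y):\rank(Y)\le1,\ \|Y\|_\mu\le1\}$. Label the sampled entries with independent random signs, and let $\Delta$ be the least number for which this list is $\Delta$-balanced. At most $d^{2a}$ nonempty rectangles have longer side $a$. Hoeffding's inequality gives $\bP(\Delta>u)\le\sum_{a\ge1}2d^{2a}e^{-au^2/2}$, so $\E\Delta^2\le C\log d$. By Lemma~\ref{lem:levels}(b) and Cauchy--Schwarz,
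\[
\fR_n(\cG)\le\gamma\Big(\E\sup_{G\in\cG}\|G\|_{\hat\mu}^2\Big)^{1/2},\qquad\gamma=C\sqrt{d\log^3n/n}.
\]
Squaring is $2\tau$-Lipschitz on $[-\tau,\tau]$, so Theorem~\ref{thm:rad} bounds the expectation by $1+4\tau\fR_n(\cG)$. With $\tau=1/\gamma$, we get $\fR_n(\cG)\le5\gamma$.

Now let $F=UV^\top=\sum_lX_l$ satisfy the hypothesis, and put $c_l^2=\|X_l\|_\mu^2+\|X_l\|_{\hat\mu}^2$. Then $\sum_lc_l\le\sqrt\alpha$. Terms with $c_l=0$ affect neither risk, so we discard them. The matrix $F'=\sum_lc_l\,g_\tau(X_l/c_l)$ lies in $\sqrt\alpha\,\mathrm{conv}(\cG)$, a class that does not depend on the sample. Since $|x-g_\tau(x)|\le x^2/\tau$, the mean of $|F-F'|$ is at most $\sqrt\alpha\,\gamma$ under both $\mu$ and $\hat\mu$.

The loss $x\mapsto(y-g(x))^2$ is $4$-Lipschitz with values in $[0,4]$. Applying Theorem~\ref{thm:rad} to $F'$ and returning to $F$ gives
\[
L(g(F))\le\hat L(g(F))+48\sqrt\alpha\,\gamma+4\sqrt{\log(1/\delta)/(2n)} .
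\]
Finally, $\hat L(g(F))\le\hat L(F)$ because the labels lie in $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
(a) If $M=\sum_lX_l$ with $X_l\ge0$, then $\sum_l\|X_l\|_\mu^2\le\|M\|_\mu^2$. Apply Cauchy--Schwarz.

(b) Normalize $\|M\|_\infty=1$. By Lemma~\ref{lem:factors}, $M_{ij}=\det(u_i,v_j)$ for planar vectors of length at most $\sqrt2$. Changing the signs of rows or columns preserves both norms. We may thus assume that all the vectors lie in a sector of angle $\pi$ centered on the positive first axis. Fold each $u=(u^1,u^2)$ to $u'=(u^1,|u^2|)$. With $\sgn(0)=1$,
\[
\det(u,v)=\sgn(u^2)\det(u',v')+2u^1v^2\,\mathbf 1\{\sgn(u^2)\ne\sgn(v^2)\}.
\]
When the signs differ, $|\det(u,v)|=u^1|v^2|+|u^2|v^1$. Hence $|\det(u',v')|\le|\det(u,v)|$, and the last term is a sum of two rank-one matrices, each at most $2|M|$ in absolute value entrywise. The folded vectors lie in a sector of half the angle. Rotate to center it, and repeat.

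After $\ell$ folds, the remaining determinant is a difference of two rank-one matrices with entries at most $\pi2^{-\ell}$ in absolute value. Therefore $\|M\|_{\mu,*}\le4\ell\|M\|_\mu+2\pi2^{-\ell}$. Take $\ell=\lceil\log_2(2/\|M\|_\mu)\rceil$.

(c) For $d_1\ge d$, let $\Phi\in\R^{d\times d_1}$ consist of $d$ rows of the orthogonal discrete cosine matrix, so that $\Phi\Phi^\top=I$ and $\Phi_{il}^2\le2/d_1$. Any matrix $F$ has the factors $U=\Phi$ and $V=F^\top\Phi$. For any distribution $\nu$ with largest column probability $q(\nu)$, they satisfy
\begin{equation}\label{eq:memorize}
\|F\|_{\nu,*}^2\le d_1\sum_l\|u_lv_l^\top\|_\nu^2\le2\sum_{i,j}\nu_{ij}\sum_lV_{jl}^2\le2q(\nu)\sum_{i,j}F_{ij}^2 .
\end{equation}
Apply this with $\nu=\mu$, and with $F$ equal to $M$ on the support of $\mu$ and zero elsewhere.
\end{proof}

\section{Failure of Rank Control}

\subsection{A Sampling Lemma}

We state the lemma with auxiliary tags, which are needed only for Theorem~\ref{thm:block}. Let $\cX$ and $\cU$ be finite sets, and let $\sigma$ be uniform on $\cX$. Let $\psi:\cX^2\to[-1,1]$ vanish outside a set $\cS$, and fix $\Gamma\subseteq\cU^2$. Draw $x_1,\dots,x_d,z_1,\dots,z_d$ independently from $\sigma$. Define $N$ and $\Psi$ from the list of entries $(i,j)$ with $(x_i,z_j)\in\cS$, labeled by $\psi(x_i,z_j)$.

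A \emph{pattern} consists of nonempty sets $A,B\subseteq[d]$ and tags $u_i,v_j\in\cU$. Its \emph{size} is $\max\{|A|,|B|\}$, and we identify it with
\[
E=\{(i,j)\in A\times B:(u_i,v_j)\in\Gamma\}.
\]
When $\Gamma=\cU^2$, patterns are rectangles.

\begin{lemma}\label{lem:sampling}
Fix $C_0$, and suppose $\log|\cX\times\cU|\le H:=\log^3d$. Suppose also that for every $\Lambda\ge1$, and all measures $\pi,\pi'$ on $\cX\times\cU$ of mass at most one whose $\cX$-marginals are at most $\Lambda\sigma$,
\begin{equation}\label{eq:hyp}
\Big|\sum_{x,u,z,v}\pi(x,u)\,\pi'(z,v)\,\psi(x,z)\,\mathbf 1_\Gamma(u,v)\Big|\le\frac{C_0\Lambda}{d}.
\end{equation}
Then, with probability $1-o(1)$, for every $a$ and every pattern $E$ of size $a$,
\[
|\Psi(E)|\le d^{o(1)}\sqrt{a\,N(E)} .
\]
\end{lemma}

\begin{proof}
Set $K=\lceil e^{\sqrt{\log d}}\rceil$, $h=\lceil2H\rceil$ and $\ell_*=\lceil\log d/\log K\rceil$. Define
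\[
\Delta_0=1,\qquad\Delta_{\ell+1}=2\sqrt h\,\Delta_\ell+(4C_0+4)KH .
\]
Since $\ell_*\le\sqrt{\log d}+1$, we have $\Delta_{\ell_*}=\exp(O(\sqrt{\log d}\,\log\log d))=d^{o(1)}$. Let $\cE_\ell$ be the event that all patterns of size at most $K^\ell$ satisfy $|\Psi(E)|\le\Delta_\ell\sqrt{K^\ell N(E)}$. The event $\cE_0$ always holds. We show that $\bP(\cE_\ell\setminus\cE_{\ell+1})\le1/d$ for $\ell<\ell_*$ and large $d$. This proves the lemma, because rounding a size up to a power of $K$ costs at most a factor $\sqrt K$.

Fix $\ell$, and write $T=K^\ell<d$ and $a=KT$. A pattern with one side at most $hT$ and the other at most $a$ splits into at most $hK$ patterns of size at most $T$. On $\cE_\ell$, Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:thin}
|\Psi(E')|\le\Delta_\ell\sqrt{h\,a\,N(E')}\qquad\text{for every such pattern }E'.
\end{equation}

\emph{Step 1: a random violating pattern.}
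Suppose that $\bP(\cE_\ell\setminus\cE_{\ell+1})>1/d$. For each sample in this event, choose a pattern $E$ that violates $\cE_{\ell+1}$. There are at most $2d^4$ possibilities for $|A|$, $|B|$, $N(E)$ and the sign of $\Psi(E)$. So these four quantities are constant on some event $\cF\subseteq\cE_\ell\setminus\cE_{\ell+1}$ with $\bP(\cF)\ge1/(2d^5)$. Write $N=N(E)$. Replacing $\psi$ by $-\psi$ if needed, we have
\begin{equation}\label{eq:violation}
\Psi(E)>\Delta_{\ell+1}\sqrt{aN}\qquad\text{on }\cF .
\end{equation}
Since $\Psi(E)\le N$, it follows that $N>a$.

\emph{Step 2: conditioning on a few columns.}
Draw the sample conditionally on $\cF$. Given the sample, draw $I$ uniformly from $A$ and $J_1,\dots,J_T$ uniformly from $B$, all independently. Let $\xi=(x_I,u_I)$ and $\zeta_t=(z_{J_t},v_{J_t})$. The entropy of $\xi$ is at most $H$. By the chain rule for mutual information, there is a fixed $t\le T$ such that, with $W=(\zeta_1,\dots,\zeta_{t-1})$,
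\[
\mathrm I(\xi;\zeta_t\mid W)\le H/T .
\]
Let $P$ be the law of $(W,\xi,\zeta_t)$. Let $Q$ have the same law of $W$ and the same conditional marginals, with $\xi$ and $\zeta_t$ independent given $W$. Then $\mathrm{KL}(P\|Q)\le H/T$.

\emph{Step 3: removing heavy points.}
Put $\Lambda=4d/T$. For each value $w$ of $W$, let $Z_w\subseteq\cX$ be the set on which the conditional law of $x_I$ or of $z_{J_t}$ exceeds $\Lambda\sigma$. These sets are not random, and $\sigma(Z_w)\le2/\Lambda$.

Under the \emph{unconditional} law of the sample, the number of its $2d$ points in $Z_w$ is binomial with mean at most $T$. It exceeds $hT$ with probability at most $(e/h)^{hT}\le e^{-hT}$. There are at most $e^{HT}$ values of $w$. So some $Z_w$ contains more than $hT$ sample points with probability at most $e^{-H}\le d^{-10}$, and with probability at most $2d^{-5}$ given $\cF$.

Let $E^\circ$ be what remains of $E$ after deleting the rows and columns whose points lie in $Z_W$. Outside the exceptional event just described, $E\setminus E^\circ$ is a disjoint union of at most two patterns covered by \eqref{eq:thin}. On that event, its contribution is at most $d^2$. Taking expectations given $\cF$,
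\begin{equation}\label{eq:heavy}
\E\Psi(E)\le\E\Psi(E^\circ)+2\Delta_\ell\sqrt{haN}+1 .
\end{equation}

\emph{Step 4: the remaining entries.}
Define
\[
\phi\big(w,(x,u),(z,v)\big)=\psi(x,z)\,\mathbf 1_\Gamma(u,v)\,\mathbf 1\{x\notin Z_w,\ z\notin Z_w\}.
\]
Given the sample and $W$, the pair $(I,J_t)$ is uniform on $A\times B$. Hence
\[
\E\Psi(E^\circ)=|A||B|\,\E_P\phi,\qquad|A||B|\,\E_P\phi^2\le N .
\]
Applying \eqref{eq:hyp} for each $w$ gives $|\E_Q\phi|\le4C_0/T$. Since $|A||B|/T\le Ka$, Lemma~\ref{lem:hellinger} yields
\[
\E\Psi(E^\circ)\le4C_0Ka+2\sqrt{KHaN}+KHa .
\]
Combining this with \eqref{eq:heavy} and $a<N$ gives $\E\Psi(E)\le\Delta_{\ell+1}\sqrt{aN}$. This contradicts \eqref{eq:violation}.
\end{proof}

\subsection{The Kernel}

Fix $k,s\ge1$ and any $\theta\in(0,1)$. Let $\kappa=\min\{s,k/2\}$, $\beta=d^{\theta-1}$ and $\eta=1/\lceil\beta^{-2(s+1)}\rceil$. Take $\cX=\{0,\eta,\dots,1-\eta\}^{k+1}$, so that $\log|\cX|=O(\log d)$. With $t$ as in \eqref{eq:construction}, set
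\[
\cS=\{|t|\le\beta\},\qquad\psi=\varphi(t/\beta),\qquad\varphi=P_s\mathbf 1_{[-1,1]} .
\]
On $[-1,1]$, the polynomial $P_s$ is bounded by one in absolute value, is orthogonal to all polynomials of lower degree, and has $\int P_s^2=2/(2s+1)$. For each column, $P_s(t/\beta)$ is a polynomial of degree at most $s$ in the $k+1$ coordinates of the row. Thus the matrix $M$ in \eqref{eq:construction} has rank at most $\binom{k+s+1}{s}$. Also $\|M\|_\infty\le C\beta^{-s}$.

\begin{lemma}\label{lem:kernel}
As an operator on $L_2(\sigma)$, the kernel $\psi$ has norm $\|\psi\|_\op\le C\beta^{1+\kappa}$.
\end{lemma}
\begin{proof}
First consider the same kernel on $[0,1]^{k+1}$ with Lebesgue measure. Let $f_1,f_2$ be real square-integrable functions, extended by zero. Write $\tilde f(\omega,x)=\int f(x_0,x)e^{-i\omega x_0}dx_0$ for the Fourier transform in the first coordinate. Then
\[
\iint\psi f_1f_2=\frac1{2\pi}\int\beta\,\tilde\varphi(\beta\omega)\bigg(\iint e^{i\omega\langle x,z\rangle/(2k)}\,\overline{\tilde f_1(\omega,x)}\,\tilde f_2(\omega,z)\,dx\,dz\bigg)d\omega .
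\]
By Cauchy--Schwarz and by Plancherel's theorem in $\R^k$, the inner form has norm at most
\[
\min\{1,(4\pi k/|\omega|)^{k/2}\}\le(4\pi k/|\omega|)^\kappa .
\]
The moments of $\varphi$ of order less than $s$ vanish. Taylor's theorem therefore gives $|\tilde\varphi(\omega)|\le2\min\{1,|\omega|^s\}\le2|\omega|^\kappa$. Cauchy--Schwarz and Plancherel's theorem in $\omega$ now bound the operator norm by $2(4\pi k)^\kappa\beta^{1+\kappa}$.

Rounding both points down to the grid changes $t$ by at most $2\eta$. The density of $t$ is at most one, so $|t|$ is within $2\eta$ of $\beta$ with probability at most $8\eta$. Elsewhere, rounding changes the kernel by at most $C\eta/\beta$. The Hilbert--Schmidt norm of the change is thus at most $C(\sqrt\eta+\eta/\beta)\le C\beta^{1+\kappa}$.
\end{proof}

\begin{lemma}\label{lem:degrees}
With probability $1-o(1)$, each column of $\Omega$ has at most $6d^\theta$ entries, and $\sum_{(i,j)\in\Omega}M_{ij}^2\ge d^{1+\theta}/(10(2s+1))$.
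\end{lemma}
\begin{proof}
Condition on the column points. Since $x_0$ is uniform on the grid, each row meets a given column in $\Omega$ with probability at most $2\beta+\eta\le3\beta$, independently of the other rows. As $\beta d=d^\theta$, the Chernoff bound gives the first claim.

With probability $1-o(1)$, at least $d/10$ columns have $z_0\in[5/8,3/4]$. For such a column and any $x$, the values of $t$ form a grid of mesh $\eta$ whose range contains $[-\beta,\beta]$. The mean of $\psi^2$ over a random row is then $(2+o(1))\beta/(2s+1)$. By the Chernoff bound, with probability $1-o(1)$ each of these columns contributes at least $d^\theta/(2s+1)$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $\theta=\kappa/(\kappa+1)$, we have $\beta^{1+\kappa}=1/d$. Lemma~\ref{lem:kernel} gives $\|\psi\|_\op\le C/d$. A density bounded by $\Lambda$, with integral at most one, has squared $L_2$ norm at most $\Lambda$. So \eqref{eq:hyp} holds when $\cU$ is a single tag and $\Gamma=\cU^2$.

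Fix a sample that satisfies the conclusions of Lemmas~\ref{lem:sampling} and~\ref{lem:degrees}. The latter gives the stated bounds on $\Omega$ and on $\|M\|_\mu$. The former says that the list of entries of $\Omega$, labeled by $M$, is $d^{o(1)}$-balanced. By Lemma~\ref{lem:levels}(b), every simple matrix $X$ satisfies
\[
|\langle M,X\rangle_\mu|\le d^{o(1)}\sqrt{d/|\Omega|}\,\|X\|_\mu=d^{-\theta/2+o(1)}\|X\|_\mu .
\]
Summing over a rank-one decomposition of $M$ gives $c^2\le\|M\|_\mu^2\le d^{-\theta/2+o(1)}\|M\|_{\mu,*}$. The matching upper bound is Proposition~\ref{prop:upper}(c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
(a) Let $\gamma=d^{-\theta/2+o(1)}$ be the factor in \eqref{eq:orth}, and write $F=UV^\top=\sum_lX_l$. Admissibility gives
\begin{equation}\label{eq:underfit}
\|F\|_\mu^2\le2\langle M,F\rangle_\mu-\lambda R(U,V)\le\sum_l\big(2\gamma\|X_l\|_\mu-\lambda\|X_l\|_\mu^2\big)\le d_1\gamma^2/\lambda .
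\end{equation}

(b) We first show that the training set is $d^{o(1)}$-balanced. Fix a rectangle with longer side $a$. Let $N,\Psi$ be its count and label sum in $\Omega$, and let $N_n,\Psi_n$ be those in the training set. Put $\varrho=n/|\Omega|\le C$ and $u=4a\log d$. By Theorem~\ref{thm:bernstein} and a union bound, with probability $1-o(1)$ all rectangles satisfy
\[
\max\{|\Psi_n-\varrho\Psi|,\ |N_n-\varrho N|\}\le\sqrt{2\varrho Nu}+u .
\]
In particular, $\varrho N\le2N_n+4u$. If $N_n\ge a$, then
\[
|\Psi_n|\le d^{o(1)}\sqrt{a\varrho N}+\sqrt{2\varrho Nu}+u\le d^{o(1)}\sqrt{aN_n}.
\]
If $N_n<a$, then $|\Psi_n|\le N_n\le\sqrt{aN_n}$. Lemma~\ref{lem:levels}(b) now gives $|\langle M,X\rangle_{\hat\mu}|\le d^{o(1)}\sqrt{d/n}\,\|X\|_{\hat\mu}$ for every simple $X$. Repeat \eqref{eq:underfit} with $\hat\mu$.

(c) We have $q(\mu)\le C/d$. Since $n\ge d\log d$, the Chernoff bound gives $q(\hat\mu)\le C/d$, for a larger $C$, with probability $1-o(1)$. Let $F$ equal the new labels on the sampled entries and zero elsewhere. By \eqref{eq:memorize}, $\|F\|_{\hat\mu,*}^2\le Cn/d$. Apply Proposition~\ref{prop:form} to the empirical distribution.
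\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Let $F$ equal $UV^\top$ on the sampled entries and zero elsewhere. Since $\hat L(UV^\top)\le1$, we have $\sum_{i,j}F_{ij}^2\le4n$. By \eqref{eq:memorize}, $F$ has a factorization of width $d_1$ with $d_1(R+\hat R)\le Cn/d$. Under either version of the hypothesis,
\[
\|UV^\top\|_{\mu,*}^2\le d_1R(U,V)\le2Cn/d .
\]
Finally, \eqref{eq:orth} gives $L(UV^\top)\ge L(0)-2\langle M,UV^\top\rangle_\mu\ge L(0)-d^{-\theta/2+o(1)}\|UV^\top\|_{\mu,*}$.
\end{proof}

\section{Role of Parametrization}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Use the construction with $\theta=1-\epsilon$, $s=\lceil(b+2)/\epsilon\rceil$ and $k=2s$. By Lemma~\ref{lem:kernel}, $\|\psi\|_\op\le Cd^{-b-2}$.

Let $\eta'=1/\lceil d^{2\log d}\rceil$. A tag is a pair $(u,\tau)$, where $u\in[-1,1]^b$ has coordinates in $\eta'\mathbb Z$ and $\tau\in[0,b]\cap\eta'^2\mathbb Z$. Thus $\log|\cU|=O(\log^2d)$. A row tag $(u,\tau')$ and a column tag $(v,\tau)$ are in $\Gamma$ if $\langle u,v\rangle>\tau$.

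We check \eqref{eq:hyp}. Each row tag defines a set of column tags. These sets are homogeneous halfspaces in $\R^{b+1}$, so their VC dimension is at most $b+1$. By Theorem~\ref{thm:haussler}, there are $Cd^{b+1}$ representative row tags such that the set of every row tag is within $\pi'$-measure $1/d$ of the set of a representative. Replacing row tags by their representatives changes the sum in \eqref{eq:hyp} by at most $1/d$. The new sum has one term for each representative, and each term evaluates $\psi$ on two densities bounded by $\Lambda$ with integrals at most one. It is therefore at most $Cd^{b+1}\Lambda\|\psi\|_\op\le C\Lambda/d$ in absolute value.

Fix a sample that satisfies the conclusions of Lemmas~\ref{lem:sampling} and~\ref{lem:degrees}. Let $\rank(X)\le b$, and normalize $\|X\|_\infty=1$. Round the factors from Lemma~\ref{lem:factors} toward zero to multiples of $\eta'$. This gives a matrix $X'$ with $\|X-X'\|_\infty\le2b\eta'$. Every set $\{\pm X'>\tau\}$ with $\tau\ge0$ is a pattern of size $d$. Applying Lemma~\ref{lem:levels}(a) to the positive and negative parts of $X'$ gives
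\[
|\langle M,X'\rangle_\mu|\le d^{o(1)}\sqrt{d/|\Omega|}\,\|X'\|_\mu\le d^{-1/2+\epsilon}\|X'\|_\mu .
\]
Returning to $X$ adds at most $4b\eta'\le d^{-\log d}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:xc}]
Take $s$ even in Theorem~\ref{thm:main}, and let $M'=M+\mathbf 1\mathbf 1^\top$. An even Legendre polynomial is at least $-1$ on all of $\R$, so $M'$ is nonnegative. Its columns are still polynomials of degree at most $s$ in the row point, so $\rank(M')\le r$. Since $\|M'\|_\mu\le2$, Proposition~\ref{prop:upper}(a) gives
\[
d^{\theta/2+o(1)}=\|M\|_{\mu,*}\le\|M'\|_{\mu,*}+1\le2\sqrt{\rank_+(M')}+1 .
\]
Hence $\rank_+(M')\ge d^{\theta-o(1)}$.

Let $\chi_i\in\R^{r-1}$ list the nonconstant monomials of degree at most $s$ in the point of row $i$, and let $\mathcal P$ be the convex hull of $\chi_1,\dots,\chi_d$. Then $M'_{ij}=f_j(\chi_i)$ for affine functions $f_j$ that are nonnegative on $\mathcal P$. We now use the argument of \citet{yannakakis}. Suppose that a polytope with $m$ facets projects onto $\mathcal P$. By Farkas' lemma, on that polytope each $f_j$ is a nonnegative combination of the $m$ facet slacks and the constant one. Evaluating at a preimage of each $\chi_i$ gives $\rank_+(M')\le m+1$.

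Both claims follow by taking $k=2s$, with $s$ the least even integer above $1/\epsilon$. The choice $k=3$, $s=2$ gives $r=15$ and $\theta=3/5$.
\end{proof}

\end{document}
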